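# Fast Event-triggered Consensus Beyond the Triggering Inequality: Near-linear Event Rates on Undirected Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper determines how the communication cost of the resilient event-triggered consensus scheme of Amini, Zeinali, Asif and Mohammadi grows with the prescribed convergence rate $\zeta$. The controllable linear agents, the connected undirected network and the bound on gain errors are fixed, and $\zeta\to\infty$. Let $\nu$ be the controllability index. For $\nu\ge2$, every design that can be justified by the triggering inequality alone has an event-triggering threshold (ET) of order at most $\zeta^{1-\nu}$ and a worst-case event rate of order at least $\zeta^{\nu}$. We show that the unmodified scheme can nevertheless be tuned to converge at rate $\zeta$ with $\zeta^{1+o(1)}$ events per unit time. The exponent one is optimal whenever the network is not a uniformly weighted complete graph. If $\nu\le2$, or if the edge weights are generic, one fixed ET supports every rate and every level of gain uncertainty. In the remaining cases an inverse polylogarithmic ET suffices.**

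## I. Introduction

Event-triggered consensus saves communication by letting an agent transmit only when the value stored by its neighbours has become inaccurate [1]. Amini, Zeinali, Asif and Mohammadi [2] attach performance constraints to this idea. Given a convergence rate $\zeta$ and a level $\delta$ of control gain uncertainty, they co-design a gain $K$ and an event-triggering threshold (ET) $\phi$ by convex optimization. Three questions about the limits of such a design remain.

Firstly, the analysis in [2] follows the usual practice [3]–[5] of treating the state error as an arbitrary signal that obeys the triggering inequality. This perturbation viewpoint is known to be conservative, and finer hybrid models improve on it [6]. To our knowledge, the loss has not been quantified as a function of $\zeta$.

Secondly, co-design presumes that a faster rate must be paid for with a smaller ET. Fast underactuated systems exhibit peaking [7], which amplifies errors and supports this view. An actual error, however, is produced by the control input and cannot point in an arbitrary direction.

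Third, a large ET is useful only if it results in few events. Zeno behaviour is commonly excluded by changing the detector, through an extra trigger [8], a time-dependent offset [9], [10] or a dynamic variable [11]. These results do not count the events of the purely relative detector of [2]. We know of no sharp bound on that count in terms of $\zeta$.

The paper makes three contributions, for fixed controllable agents with controllability index $\nu$ on a fixed connected undirected network of $N$ nodes.

(i) For $\nu\ge2$, every design certifiable from the triggering inequality has $\phi=O(\zeta^{1-\nu})$ and generates $\Omega(\zeta^\nu)$ events per unit time in the worst case.

(ii) For every $\nu$ and $\delta$, the same scheme reaches rate $\zeta$ with $\zeta^{1+o(1)}$ events per unit time. Unless the network is a uniformly weighted complete graph, every choice of $(\phi,K)$ needs $\Omega(\zeta)$.

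(iii) If $\nu\le2$ or the weights are generic, the ET can be chosen before $\zeta$ and $\delta$ are known. For $\nu\le2$, which includes fully actuated mechanical agents, every ET that the optimization in [2] can return supports all rates.

## II. Preliminaries and Problem Statement

Table I lists the notation. Kronecker products with identities are suppressed in stacked vectors. Thus $Lx$ means $(L\otimes I)x$ and $Ax$ means $(I\otimes A)x$.

TABLE I: Notation.

| Notation | Definition |
|---|---|
| $\lvert\cdot\rvert$, $\lVert\cdot\rVert$, $(\cdot)^\dagger$ | Euclidean norm, induced matrix norm, pseudo-inverse |
| $\lVert x\rVert_1$ | $\sum_i\lvert x_i\rvert$ for a stacked vector; induced norm for a matrix |
| $L$, $\lambda_2$, $\lambda_N$ | Laplacian; its smallest positive and its largest eigenvalue |
| $\kappa$, $d$ | $\lambda_N/\lambda_2$ and $\max_iL_{ii}$ |
| $\nu$ | Least integer with $\operatorname{rank}[B,AB,\dots,A^{\nu-1}B]=n$ |
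| $\mathbf 1^\perp$ | Stacked vectors whose blocks sum to zero |

The network has $N\ge2$ nodes and is undirected and connected, with positive weights. Hence $\|L\|_1=2d$ and $dN/(N-1)\le\lambda_N\le2d$.

Agent $i$ has state $x_i\in\mathbb R^n$. If it last transmitted at time $t_i$, its neighbours use the estimate $\tilde x_i(t)=e^{A(t-t_i)}x_i(t_i)$. Put $e=\tilde x-x$ and $X=L\tilde x$. The closed loop of [2] is

$$\dot x_i=Ax_i+B\,(K+\Delta_i(t))X_i,\qquad 1\le i\le N. \tag{1}$$

**Assumption 1.** The pair $(A,B)$ is controllable. Each $\Delta_i$ is measurable, and $\|\Delta_i(t)\|\le\delta$.

All agents transmit at $t=0$. Afterwards agent $i$ has an *event*, which resets $e_i$ to zero, as soon as

$$|e_i|\ge\phi|X_i|\quad\text{and}\quad e_i\ne0. \tag{2}$$

The second clause only suppresses transmissions that change nothing. All agents satisfying (2) transmit together, and the test is repeated until none does. An agent thus has at most one event per instant. Signals are right-continuous, and $|e_i|\le\phi|X_i|$ always holds. Between events $\dot X_i=AX_i$, so $X_i$ either vanishes identically or does not vanish. Consecutive event instants are therefore distinct.

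**Definition 1.** A design $(\phi,K)$ is *$(\zeta,\delta)$-admissible* if there is $\eta$ such that every execution has finitely many events in bounded intervals and satisfies $|Lx(t)|\le\eta e^{-\zeta t}|Lx(0)|$. Its *event rate* $\mathcal E$ is the supremum, over executions, of $\limsup_{t\to\infty}t^{-1}\#\{\text{events in }[0,t]\}$.

**Definition 2.** A design is *sector-certifiable at rate $\zeta$* if $|Lx(t)|=O(e^{-\zeta t})$ for every solution, with continuous $e$, of

$$\dot x=Ax+LBK(x+e),\qquad |e_i|\le\phi\,|(L(x+e))_i|. \tag{3}$$

Any Lyapunov or small-gain proof that uses only the triggering inequality establishes this property.

**Design Objectives:** We seek the largest ET and the smallest event rate among admissible designs as $\zeta\to\infty$, with $A,B,L,\delta$ fixed.

## III. Problem Formulation and Solution

***A. Limits on the Design***: We begin with the lower bounds.

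**Theorem 1.** Let $(\phi,K)$ be $(\zeta,\delta)$-admissible, with $\zeta>2\|A\|$.

(i) We have $\phi\lambda_N<2$. If $\kappa>1$, then $\mathcal E\ge\zeta/\big(2\ln\frac{\kappa+1}{\kappa-1}\big)$.

(ii) There is $c_n\ge1$, depending only on $n$, with the following property. If $\nu\ge2$, $\zeta\ge2c_n\|A\|$, and the design is sector-certifiable at rate $\zeta$, then

$$\phi\lambda_N\le c_n\Big(\frac{\|A\|}{\zeta}\Big)^{\nu-1},\qquad \mathcal E\ge\frac{\zeta^\nu}{4c_n\|A\|^{\nu-1}}.$$

*Proof.* (i) Let $Lv=\lambda v$ with $v\ne0$, $\lambda>0$ and $\phi\lambda\ne1$. Take $\Delta_i=0$ and $x(0)=v\otimes\xi(0)\ne0$. All agents with $v_i\ne0$ transmit simultaneously, so $x=v\otimes\xi$ and $\tilde x=v\otimes\tilde\xi$ for all time. An event occurs when $|\tilde\xi-\xi|=\phi\lambda|\tilde\xi|$. At the $j$th event instant $t_j$, therefore,

$$|\xi(t_j)|\ge|1-\phi\lambda|^j\,e^{-\|A\|t_j}|\xi(0)|>0.$$

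There is no last event. After it, $(\xi,\tilde\xi)$ would solve a linear system whose eigenvalues are those of $A$, and $\xi$ could not decay at rate $\zeta$. Hence $t_j\to\infty$. Admissibility now gives $|1-\phi\lambda|<1$ and

$$\mathcal E\ge\frac{\zeta/2}{-\ln|1-\phi\lambda|}. \tag{4}$$

One of $\lambda_2,\lambda_N$ satisfies $|1-\phi\lambda|\ge(\kappa-1)/(\kappa+1)$, which proves (i).

(ii) Put $A_c=A+\lambda_NBK$. Taking $e=0$ in (3) shows that its eigenvalues have real parts at most $-\zeta$. Choose $y\ne0$ with $y^TA^jB=0$ for $j\le\nu-2$. Then $y^TA_c^{\nu-1}=y^TA^{\nu-1}$, so $\|A_c^{1-\nu}\|\ge\|A\|^{1-\nu}$.

Let $\mathcal R(s)=(sI-A_c/\zeta)^{-1}$, and let $p$ be the characteristic polynomial of $A_c/\zeta$, normalized by $p(0)=1$. Then $|p|\le3^n$ on $[1,2]$ and $|p|\ge2^{-n}$ on the disc $|s|\le1/2$. Also, $p\mathcal R$ is a matrix polynomial of degree less than $n$. Lagrange interpolation thus bounds $\mathcal R$ on the disc by its values on $[1,2]$. The coefficient of $s^{\nu-2}$ in $\mathcal R$ is $-(A_c/\zeta)^{1-\nu}$. By Cauchy's estimate, some $s\in[1,2]$ satisfies

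$$(\zeta/\|A\|)^{\nu-1}\le\tfrac12c_n\|\mathcal R(s)\|.$$

Take a real unit vector $\tilde\xi$ with $|\mathcal R(s)^{-1}\tilde\xi|=1/\|\mathcal R(s)\|$, and set $\epsilon=(sI-A/\zeta)^{-1}\mathcal R(s)^{-1}\tilde\xi$. Then $|\epsilon|\le c_n(\|A\|/\zeta)^{\nu-1}\le1/2$. With $Lv=\lambda_Nv$, the growing signals

$$x=e^{s\zeta t}\,v\otimes(\tilde\xi-\epsilon),\qquad e=e^{s\zeta t}\,v\otimes\epsilon$$

solve (3) unless $\phi\lambda_N<|\epsilon|$. This proves the first bound. The second follows from (4), since $-\ln(1-\rho)\le2\rho$ for $0\le\rho\le1/2$. □

***B. Consensus in Scaled Coordinates***: We use the Brunovský form [12]. There are $\tilde A=A+BK_0$, a basis $(b_l)$ of $\operatorname{im}B$, and integers $\nu_1\le\nu_2\le\cdots$ with maximum $\nu$, such that $\tilde A^{\nu_l}b_l=0$ and $\{\tilde A^jb_l:0\le j<\nu_l\}$ is a basis of $\mathbb R^n$. Gram–Schmidt in this order preserves these properties, so we take the $b_l$ orthonormal.

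Let $\Pi$ be the orthogonal projection onto $(\operatorname{im}B)^\perp$. For large $\omega$, define the high-gain scaling

$$T\xi=\sum_l\xi_{l,0}\,b_l+\sum_l\sum_{1\le j<\nu_l}\omega^{-j}\xi_{l,j}\,\Pi\tilde A^jb_l,\qquad |\xi|_\omega=|T\xi|.$$

Let $G$ be the inclusion of the coordinates $(l,0)$, and put $Q=I-GG^T$. Let $J$ shift $(l,j)$ to $(l,j+1)$ and annihilate the end of each chain.

Below, $c$ and $C$ are positive constants independent of $\omega$, $\phi$ and the execution. The symbol $\asymp$ denotes equality up to such constants. For large $\omega$,

$$|\xi|_\omega^2=|G^T\xi|^2+|Q\xi|_\omega^2,\qquad |Q\xi|_\omega\le C|\xi|/\omega,\qquad |\xi|_\omega\le|\xi|\le C\omega^{\nu-1}|\xi|_\omega. \tag{5}$$

Write $A_\omega=\omega^{-1}T^{-1}AT=J+E$. Then

$$|A_\omega\xi|_\omega\le\|A\|\,|\xi|_\omega/\omega,\qquad |E\xi|\le C\min\{|\xi|_\omega,\ |\xi|/\omega\}. \tag{6}$$

The first bound is immediate, and it controls $G^TE=G^TA_\omega$. For $QE$, compute modulo $\operatorname{im}B$. There $Ab_l\equiv\tilde Ab_l$, while $A\Pi\tilde A^jb_l$ differs from $\tilde A^{j+1}b_l$ by a fixed combination of the vectors $\tilde Ab_{l'}$. Hence $|QE\xi|\le C\sum_{l,\,j\ge1}\omega^{-j}|\xi_{l,j}|\le C|Q\xi|_\omega$.

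The pair $(JQ,JG)$ is controllable on $\operatorname{im}Q$. Let $P=QPQ$ be the solution, positive definite on $\operatorname{im}Q$, of the Riccati equation $QJ^TP+PJQ-PJGG^TJ^TP+Q=0$. With $F=G^T+G^TJ^TP$, this gives

$$J^TP+PJ=F^TF-I,\qquad FG=I. \tag{7}$$

The matrices $P$ and $F$ decouple along the chains. If $\nu\le2$, then $JQ=0$, $JGG^TJ^T=Q$ and $P=Q$. For a constant $k>0$, we use the gain

$$K=-k\omega\,B^\dagger TGFT^{-1}. \tag{8}$$

From now on, $x_i,e_i,X_i$ are written in the coordinates $\xi$, and a prime denotes differentiation in the scaled time $s=\omega t$. Between events,

$$x_i'=A_\omega x_i+Gu_i,\quad e_i'=A_\omega e_i-Gu_i,\quad X_i'=A_\omega X_i,\quad u_i=-kFX_i+w_i, \tag{9}$$

where $|w_i|\le\delta\|B\|\,|X_i|_\omega/\omega$. The detector compares $|e_i|_\omega$ with $\phi|X_i|_\omega$.

Split the error into a *visible* part $a_i=G^Te_i$ and a *hidden* part $h_i=Qe_i$. The detector barely sees $h_i$, and this is the source of Theorem 1(ii). In an actual execution, however, $h_i$ is driven only by $a_i$:

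$$h_i'=QA_\omega Q\,h_i+QA_\omega G\,a_i,\qquad |a_i|\le\phi|X_i|_\omega,\qquad \|A_\omega\|\le2. \tag{10}$$

The next lemma counts events without using convergence.

**Lemma 1.** Fix $k$ and $\varepsilon>0$, and let $2d\phi\le4/5$. For large $\omega$, every interval of scaled length one contains at most $C_\varepsilon\omega^\varepsilon\phi^{-N}$ events. In particular, there is no Zeno behaviour.

*Proof.* Consider open intervals of length at most $\ell$, before any accumulation of events, in which at most $j$ agents transmit. Let $\mathcal N_j(\ell)$ be the supremum of the number of events in them. Thus $\mathcal N_0=0$. Fix $j\ge1$ and put $\mathcal M=\phi^{-1}(1+\mathcal N_{j-1}(1))$. Each point at which we cut an interval carries at most $N$ events.

Let $I=(r,r+\ell)$, with $\ell\le1$, be an interval in which only agents of a $j$-element set $S$ transmit. In this proof $X,e,u,w$ are restricted to $S$. Put $L_S=L_{SS}$ and $z=X-L_Se$. Then $z$ is continuous on $I$, and $z'=A_\omega z+L_SGu$. It takes values in the range of $L_S$, because either $L_S$ is invertible or $z=Lx$.

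For any matrix $Y\ge0$ with column sums at most one, $\sum_i|(L_SYe)_i|_\omega\le\frac45\sum_i|X_i|_\omega$. Therefore

$$|X-L_SYe|_\omega\asymp|X|_\omega\asymp|z|_\omega. \tag{11}$$

*Step 1: a subinterval on which $|u|\le\Lambda\ell^{-1}|z|_\omega$, with $\Lambda\ge1$, contains at most $C\Lambda\mathcal M$ events.*

Cut it into cells of length at most $\theta\phi\ell/\Lambda$, where $\theta$ is a small constant. Let $\mu$ be the value of $|z|_\omega$ at the start of a cell. If $\mu=0$, the cell has no events. Otherwise, by Grönwall's inequality, $z$ varies by at most $C\theta\phi\mu$ in the norm $|\cdot|_\omega$ on the cell. So does each $e_i$ between its events. Hence every event of an agent, other than its first in the cell, resets an error of size at most $C\theta\phi\mu$.

Cut the cell at the first events. On each of the at most $N+1$ pieces, $X=z+L_Se$ varies by at most $C\theta\phi\mu$. This includes its intermediate values within an event instant. Some agent therefore has $|X_i|_\omega\ge c\mu$ throughout the piece. For small $\theta$ this agent cannot transmit there, so the piece contains at most $\mathcal N_{j-1}(1)$ events. This proves the claim.

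Since $|u|\le C\omega^{\nu-1}|z|_\omega$ always holds, we obtain

$$\mathcal N_j(\omega^{1-\nu})\le C\mathcal M. \tag{12}$$

*Step 2: old hidden errors cannot make $z$ collapse.*

Put $\bar z=\sup_I|z|_\omega$, $p(s)=Fe^{(s-r)J}Qz(r)$ and $\bar p=\sup_I|p|$. The polynomial $p$ has degree less than $\nu$ and takes values in the range of $L_S$. By (6), $(Qz)'=JQz+O(\bar z)$, so $Fz=p+O(\bar z)$. By (10), an agent that has already transmitted in $I$ has $|e_i|\le C\bar z$. We claim that, for $\ell$ below a constant,

$$\bar z\le C\big(|z(s)|_\omega+\ell\bar p\big)\qquad\text{for all }s\in I. \tag{13}$$

Cut $I$ at the first event of each agent. On one piece, let $D\subseteq S$ be the set of agents that have not yet transmitted in $I$. Put $Y=0$ if $D=S$. Otherwise put $Y=I-L_{SD}L_{DD}^{-1}\pi_D$, where $\pi_D$ is restriction to $D$; thus $Y=I$ if $D=\emptyset$.

The rows of $Y$ indexed by $D$ vanish, and the others are $[-L_{S\setminus D,D}L_{DD}^{-1},\ I]$. Since $L_{DD}^{-1}\ge0$ and $\mathbf 1^TL_{SD}\ge0$ entrywise, $Y$ is nonnegative with column sums at most one. Moreover $YL_{SD}=0$, and $(I-Y)e$ depends only on the errors in $D$.

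It follows that $q=X-L_SYe=z+L_S(I-Y)e$ is continuous on the piece, and

$$q'=A_\omega q+L_SG\,Yu,\qquad Yu=-kYFz-kFYL_Se+Yw=O(\bar z+\bar p).$$

The last estimate holds because $YL_Se$ does not involve the errors in $D$. By (11), $|z(s_1)|_\omega\le C|z(s_2)|_\omega+C\ell(\bar z+\bar p)$ for any two points of the piece. Chain this over at most $N+1$ pieces, using continuity of $z$, and absorb the term $C\ell\bar z$. This gives (13).

*Step 3: recursion on the scale.*

If some agent of $S$ is silent in $I$, then $I$ has at most $\mathcal N_{j-1}(1)$ events. Otherwise let $r_+$ be the last of the first events. The interval $(r,r_+)$ has at most $\mathcal N_{j-1}(1)$ events. After $r_+$ we have $u=-kp+O(\bar z)$, and hence

$$|z-\psi|_\omega\le C\ell\bar z,\qquad \psi(s)=z(r_+)-kL_SG\int_{r_+}^sp.$$

Put $\mu=\sup_I|\psi|_\omega$. Markov's inequality for polynomials gives $\ell\bar p\le C\mu$, and then (13) at $r_+$ gives $\bar z\le C\mu$. So $|u|\le C\mu/\ell$ and $|z-\psi|_\omega\le C\ell\mu$ after $r_+$. We may assume $\mu>0$.

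Fix $R\ge2$. A unit linear functional maps $\psi$ to a scalar polynomial of degree at most $\nu$ whose supremum on $I$ is $\mu$. Remove intervals of length $\ell/R$ centred at the real parts of its roots. Comparing linear factors shows that $|\psi|_\omega\ge(1+2R)^{-\nu}\mu$ on the rest of $I$.

If $\ell$ is below a constant $\ell_R$, Step 1 applies to this remainder after $r_+$, with $\Lambda=C_R$. Consequently

$$\mathcal N_j(\ell)\le\nu\,\mathcal N_j(\ell/R)+C_R\mathcal M,\qquad \ell\le\ell_R.$$

Iterate $\lceil(\nu-1)\log_R\omega\rceil$ times and use (12). The result is $\mathcal N_j(1)\le C_R\,\omega^{(\nu-1)\log_R(2\nu)}\mathcal M$. Taking $R$ large and inducting on $j$ proves the bound. Since the bound is uniform, events cannot accumulate. □

***C. Parameter Design***: Put $\chi=15+4\ln\big(\kappa\ln(16N)\big)$. We consider three choices of the ET.

- **(C1)** $\nu\le2$, and $\phi$ is fixed with $\phi\lambda_N<\max\{N^{-1/2},\chi^{-1}\}$.
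- **(C2)** No eigenvector of $L$ has a zero entry, and $\phi\le\phi_0$ is fixed. The constant $\phi_0>0$, determined below, depends only on $L$ and $n$.
- **(C3)** $\nu\ge3$ and $\phi=(\ln\zeta)^{-(N+2)(\nu-2)}$, with $\zeta$ large.

In each case $2d\phi\le4/5$. For (C1) this follows from $2(N-1)N^{-3/2}<4/5$ and $\chi>15$. For (C2) we require it of $\phi_0$.

Let $z=Lx$ and $y=z+Lh=X-LGa\in\mathbf 1^\perp$. By (10), $|y|\asymp|X|$. An event of agent $i$ changes $y$ by $-L_{\cdot i}\otimes h_i$, where $L_{\cdot i}$ is the $i$th column of $L$.

**Lemma 2.** Assume (C1) or (C3). There are $k$, a norm $W$ on $\mathbf 1^\perp$, and positive constants $\alpha,c_1,\dots,c_N$ with the following property for large $\omega$. An event of agent $i$ increases $W=W(y)$ by at most $c_i|h_i|$, and between events

$$W'\le-f,\qquad f=\alpha W+b\sum_ic_i|a_i|. \tag{14}$$

Under (C1), $b>1$ is a constant. Under (C3), $b=c/\phi$.

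*Proof.* Here $o(1)$ denotes a quantity made arbitrarily small by taking first $k$ and then $\omega$ large. Put $\sigma=Fy=FX-La$. By (6) and (9),

$$\sigma'=-kL(\sigma+La)+FJX+O(|X|/\omega). \tag{15}$$

*First construction.* Suppose $\rho=\phi\lambda_N\le\rho_0<N^{-1/2}$, with $\rho_0$ fixed. This covers (C3) and the first range in (C1). Use the backstepping-type function

$$W^2=V(y)=y^TPy+k^{-1}\sigma^TL^\dagger\sigma.$$

We have $y^TPy=X^TPX$ and $|FX|^2-2\sigma^TFX=|La|^2-|\sigma|^2$. So (7), (15) and Young's inequality give

$$V'\le|La|^2-|X|^2+\Big(\frac{\|F\|^2}{k^2\lambda_2^2}+\frac C\omega\Big)|X|^2. \tag{16}$$

Put $U^2=(1-\rho_0^2)|X|_\omega^2+|QX|^2\ge|X|^2/2$. By (5) and (10), $V'\le-(1-o(1))U^2$.

Let $\beta=\max\{1,\|P\|\}^{1/2}$ and $\gamma=\sqrt{1-1/N}/\beta$. Since $W\le\beta|QX|+o(1)|X|$,

$$2\gamma W|X|_\omega\le\Big(\sqrt{\tfrac{1-1/N}{1-\rho_0^2}}+o(1)\Big)U^2.$$

The square root is less than one. Hence $W'\le-\alpha W-\gamma|X|_\omega$ for some $\alpha>0$.

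We may take $c_i=(\beta+o(1))|L_{\cdot i}|$. Since $\sum_i|L_{\cdot i}|^2\le(N-1)\lambda_N^2$, Cauchy–Schwarz gives $\sum_ic_i|a_i|\le(\beta+o(1))\sqrt{N-1}\,\rho|X|_\omega$. Thus (14) holds with $1/b=(\beta^2+o(1))\rho\sqrt N$. For $\nu\le2$ we have $\beta=1$, so $b>1$.

*Second construction.* Suppose $\nu\le2$ and $\phi\lambda_N\chi<1$. We first bound $g_L=\int_0^\infty\|L^2e^{-tL}\|_1dt$.

If $\mathsf n$ is a Poisson variable with mean $td$, then $e^{-tL}=\mathbb E\,(I-L/d)^{\mathsf n}$, and $I-L/d$ is doubly stochastic. Differentiating gives $\|Le^{-tL}\|_1\le\mathbb E|\mathsf n-td|/t\le\sqrt{d/t}$. Therefore

$$\|L^2e^{-tL}\|_1\le\min\{4d^2,\ 2d/t,\ (4d/t)\sqrt N\,e^{-\lambda_2t/2}\}.$$

Splitting the integral at $1/(2d)$ and $\ln(16N)/\lambda_2$ yields $g_L\le3d+2d\ln(2\kappa\ln(16N))$. Hence $\phi(6d+2g_L)<1$.

Now set

$$W=\|Qy\|_1+\frac2k\int_0^\infty\|e^{-tL}\sigma\|_1dt,\qquad Z=\|Qy\|_1+\|\sigma\|_1\asymp|X|.$$

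For $\nu\le2$ we have $(Qy)'=-Qy+JG(\sigma+La)+O(|X|/\omega)$. Together with (15), this gives

$$W'\le-Z+(2d+2g_L)\|a\|_1+o(1)Z.$$

Also, $G^TX=\sigma+La-G^TJ^TQy$, so (10) gives $(1-2d\phi)\|a\|_1\le(\phi+o(1))Z$. We may take $c_i=2d+o(1)$. Since $\phi(4d+2g_L)/(1-2d\phi)<1$, inequality (14) holds with some $b>1$ and $\alpha>0$. □

**Theorem 2.** Fix $A,B,L,\delta$, and choose $\phi$ according to (C1), (C2) or (C3). For all sufficiently large $\zeta$, there is a gain of the form (8) such that $(\phi,K)$ is $(\zeta,\delta)$-admissible and

$$\mathcal E\le\zeta^{1+o(1)}.$$

Consequently, for every controllable pair and every network with $\kappa>1$, the infimum of the event rates of admissible designs is $\zeta^{1+o(1)}$. Under (C1) or (C2), the same ET supports every $\zeta>0$ and every $\delta\ge0$.

*Proof.* We shall take $\omega=\zeta(\ln\zeta)^{N+2}$ under (C1) and (C3), and $\omega=C\zeta$ under (C2). Lemma 1 then bounds the number of events per unit of original time by $C_\varepsilon\omega^{1+\varepsilon}\phi^{-N}$, for every $\varepsilon>0$. This is the asserted event rate. The consequences follow from Theorem 1(i) and the fact that admissibility persists when $\zeta$ is lowered. It remains to prove convergence.

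*Cases (C1) and (C3).* Put $g=(1+1/b)/2$ under (C1) and $g=1/2$ under (C3). Define

$$\vartheta=\frac{1+\alpha g}{1+\alpha}<1,\qquad M=2\Big\lceil\frac{(3\nu+1)\ln\omega}{\ln(1/\vartheta)}\Big\rceil,\qquad \tau=M^{N+1}.$$

The matrix $J$ is nilpotent, $QA_\omega=J+O(1/\omega)$, and $\tau$ is polylogarithmic in $\omega$. By Duhamel's formula, $e^{sQA_\omega Q}=e^{sJQ}+O(\omega^{-1/2})$ on $[0,\tau]$. Hence

$$\Gamma=\max_{0\le s\le\tau}\|e^{sQA_\omega Q}QA_\omega G\|$$

is at most $1+o(1)$ if $\nu\le2$, and is $O(\tau^{\nu-2})$ if $\nu\ge3$. In both cases $\Gamma\le gb$ for large $\zeta$.

Consider an interval $(r,r']$ of length at most $\tau$. By (10), the hidden errors that agent $i$ resets in it have total size at most $C\tau^\nu|h_i(r)|+\Gamma\int_r^{r'}|a_i|$. By (5) and the triggering inequality, $|h(r)|\le C\omega^{\nu-1}W(r)$. Lemma 2 therefore gives

$$W(r')+(1-g)\int_r^{r'}f\le\omega^\nu W(r). \tag{17}$$

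We next find contraction inside any interval of length $\tau$. Divide it into $M$ equal half-open blocks. If some block has strictly fewer transmitting agents than the whole interval, replace the interval by that block and repeat. This happens at most $N$ times. We end with $M$ consecutive blocks $(r_{j-1},r_j]$, each of length at least one, that all have the same set of transmitting agents.

Put $\Phi_j=W(r_M)+\int_{r_j}^{r_M}f$. Let $1\le j<M$ and $s\in[r_j,r_{j+1}]$. Every agent that transmits in $(s,r_M]$ has also transmitted in $(r_{j-1},r_j]$. So the jumps of $W$ in $(s,r_M]$ total at most $g\int_{r_{j-1}}^{r_M}f$, and

$$\Phi_{j+1}\le W(s)+g\Phi_{j-1}.$$

Averaging over $s$ and using $\alpha W\le f$ gives $\Phi_{j+1}\le\alpha^{-1}(\Phi_{j-1}-\Phi_{j+1})+g\Phi_{j-1}$. That is, $\Phi_{j+1}\le\vartheta\Phi_{j-1}$, and hence $W(r_M)\le\vartheta^{M/2}\Phi_0$.

Apply (17) before $r_0$, to $\Phi_0$, and after $r_M$. For every $r$ we obtain

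$$W(r+\tau)\le\frac{\omega^{3\nu}\vartheta^{M/2}}{1-g}\,W(r)\le e^{-1}W(r).$$

By (17), then, $W(s)\le C\omega^\nu e^{-s/\tau}W(0)$. The original disagreement is $|z|_\omega\le CW$, and $W(0)\le C\omega^{\nu-1}|z(0)|_\omega$. Since $\omega/\tau\ge\zeta$ for large $\zeta$, the design is admissible.

*Case (C2).* Take $k=2\|F\|/\lambda_2$ and $H=J-kLGF$. The calculation leading to (16), with $e$, $E$ and $w$ set to zero, gives $V(z)'\le-\frac34|z|^2$ along $z'=Hz$ in $\mathbf 1^\perp$.

This system is observable from each single output $Fz_i$. The chains decouple, so consider one of them and apply the Hautus test. Suppose $Hz=\lambda z$ with $0\ne z\in\mathbf 1^\perp$, and let $v=Fz\in\mathbb C^N$. Stability gives $\lambda\ne0$, so $z=-kLv\otimes(\lambda I-J)^{-1}G$. Thus $v\ne0$. Applying $F$ shows that $v$ is an eigenvector of $L$, so $v_i\ne0$. By compactness, every solution of $z'=Hz$ in $\mathbf 1^\perp$ satisfies

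$$\max_{r\le s\le r+1}\Big|\int_r^skFz_i\Big|\ge c\,|z(r)|\qquad\text{for all }i. \tag{18}$$

In the rest of the proof, constants depend only on $L$ and the chain lengths. The dependence on $A,B,\delta$ is absorbed by taking $\omega$ large.

Consider an execution with $z(0)\ne0$; otherwise $z\equiv0$. Let $[0,s^*)$ be the maximal interval on which $|e|\le\varepsilon_0|z|$. It is nonempty because $e(0)=0$. On it,

$$z'=Hz+O(\varepsilon_0|z|),\qquad u=-kFz+O(\varepsilon_0|z|).$$

In particular, $|z|$ changes by a bounded factor per unit time. Fix $\varepsilon_0$ so small that $V(z)'\le-|z|^2/2$, and that (18) holds on unit subintervals with $u_i$ in place of $kFz_i$ and $c/2$ in place of $c$.

If agent $i$ were silent in such a subinterval $(r,r+1)$, then (6), (9) and (10) would give

$$\int_r^su_i=a_i(r)-a_i(s)+\int_r^sG^TA_\omega e_i=O(\phi|z(r)|).$$

This is impossible for small $\phi$. So if $s^*$ is finite, every agent has transmitted within one time unit before $s^*$, counting the transmission at time zero. Then (10) gives $|e(s^*-)|\le C\phi|z(s^*)|<\varepsilon_0|z(s^*)|$ for small $\phi$. Events only decrease $|e|$, so this contradicts maximality.

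Hence $s^*=\infty$, and $z$ decays at a constant rate in scaled time. Taking $\omega=C\zeta$ gives rate $\zeta$. There are finitely many lists of chain lengths for each $n$, so $\phi_0$ depends only on $L$ and $n$. □

Algorithm 1 summarizes the design.

---

**Algorithm 1. Event-triggered consensus at a high prescribed rate.**

**I. Parameter Design**

D1. Choose $\phi$ from (C1), (C2) or (C3).

D2. Compute the Brunovský chains of $(A,B)$, and then $P$ and $F$.

D3. Choose $k$ and $\omega$ as in the proofs of Lemma 2 and Theorem 2. Compute $K$ from (8).

**II. Execution**

E1. Every agent transmits its initial state.

E2. Run (1) with the detector (2).

---

**Remark 1.** The ET exponent in Theorem 1(ii) is sharp. For $\phi=c\,\omega^{1-\nu}$ with small $c$, the inequality in (3) and the norm bounds (5) already imply $|e|\le\varepsilon_0|z|$. The decay of $V$ in case (C2) then holds on every graph, so this design is sector-certifiable at a rate proportional to $\omega$.

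**Remark 2.** In the notation of [2], its inequality (13) forces $\tau_4>\epsilon_3\lambda_N^2$ and $\gamma\epsilon_3>\|M_{[n]}\|^2\ge N$. Every ET that it returns therefore satisfies $\phi\lambda_N<N^{-1/2}$, and is covered by (C1) when $\nu\le2$. The second range in (C1) is within a factor $2\chi=O(1+\ln\kappa+\ln\ln(16N))$ of the necessary bound $\phi\lambda_N<2$.

The proof in [2] takes $\Omega=\mathcal PBK$ negative definite, which is possible only if $\operatorname{rank}B=n$. Nothing here relies on that proof. Theorem 1(ii) applies to any repair of it that uses only the triggering inequality.

**Remark 3.** On every connected topology, the eigenvector condition in (C2) holds for almost all positive weights. This is a known structural controllability property [13], and we recall the argument. The condition at node $i$ says that the determinant of a controllability matrix, a polynomial in the weights, is nonzero. It suffices to satisfy it on one spanning tree.

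Grow the tree from $i$, attaching each new leaf with a very small weight. The old nonzero eigenvalues are simple, so their eigenvectors change little and stay nonzero at $i$. The two remaining eigenvectors are $\mathbf 1$ and a vector close to a multiple of $(1,\dots,1,-N_0)$, where $N_0$ is the old number of nodes. Both are nonzero at $i$.

**Remark 4.** The results are asymptotic in $\zeta$, and the constants may be large in $N$. The bound on the overshoot $\eta$ grows polynomially with $\zeta$. Lemma 1 bounds the number of events but gives no minimum inter-event time. A detector whose norm is reweighted for each rate falls outside Theorem 1(ii). Theorem 2 shows that such reweighting is not needed to reach the exponent one.

## IV. Example

The example of [2] has $N=6$, $\lambda_N=5.2361$, and agents with position $r_i$, velocity $v_i$ and dynamics $\dot v_i=-0.5v_i+u_i$. Thus $\nu=2$. The ET reported there for $\zeta=0.4$ and $\delta=0.002$ is $0.0084$.

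By Theorem 2, every $\phi\le0.077$, about nine times larger, supports all $\zeta$ and $\delta$. The gain (8) is $K=-k\omega\,[\,\omega,\ 1\,]$.

The sector barrier is explicit here. Write $\lambda_NK=-[k_1,k_2]$. Certifiability at rate $\zeta$ places the roots of $s^2+(0.5+k_2)s+k_1$ in $\operatorname{Re}s\le-\zeta$. This implies $\rho_*=(0.5+k_2)/k_1\le2/\zeta$.

In the mode $\lambda_N$, a position error equal to $-\rho_*$ times the velocity cancels all damping. It satisfies (3) whenever $\phi\lambda_N\ge\rho_*$. Certifiability therefore requires $\phi\lambda_N<2/\zeta$.

So no argument based on the triggering inequality alone can validate $\phi=0.077$ for any $\zeta\ge5$, whatever the gain. As $\zeta\to\infty$, certifiable admissible designs have event rate $\Omega(\zeta^2)$, while Algorithm 1 has event rate $\zeta^{1+o(1)}$.

## V. Conclusion

For controllable agents on a fixed connected undirected network other than a uniformly weighted complete graph, the scheme of [2] has optimal event rate $\zeta^{1+o(1)}$ at convergence rate $\zeta$. Designs certified by the triggering inequality alone need order at least $\zeta^\nu$. The gap arises because the errors that the detector barely sees are driven by errors that it does see.

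A fixed ET suffices for all rates when $\nu\le2$ or the weights are generic. We have not settled whether a fixed ET also suffices for $\nu\ge3$ when a Laplacian eigenvector has a zero entry, nor whether the factor $\zeta^{o(1)}$ can be removed.
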